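\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Pidle}{{\mathsf P}^\ast_{\rm idle}}

\begin{document}

\title{A Short Analysis of Ring AllReduce\\ with Exponential Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random delays leave the workers of a Ring AllReduce operation waiting for each other. For $N$ identical workers with independent exponential delays, Fazel, Burchard, and Liebeherr found that the long-run idle probability is $(N-1)/(2N-1)$, and that the completion time of an individual worker has a limit law on the scale $N^{1/3}$. Their proof of the limit law rests on asymptotic theorems for the totally asymmetric simple exclusion process (TASEP) on the line and on a ring. We give a short proof that needs neither theorem. On an infinite line of workers, we verify a determinant formula directly from the recursion of the algorithm, and take its limit with one contour estimate. Since the algorithm has only $2(N-1)$ steps, the ring can be replaced by the line using a Chernoff bound. The only cited result in the proof is the determinant formula for the GOE Tracy--Widom distribution, which identifies the limit. We include the short classical derivation of the idle probability, and obtain both results also for shifted-exponential delays.
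\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed training, workers repeatedly sum their gradient tensors and share the result. A common way to do this is {\it Ring AllReduce}~\cite{PY}, where $N$ workers in a logical ring perform $2(N-1)$ steps each, and every step needs data from the preceding worker. When step durations vary, delays travel around the ring and workers become idle.

Fazel, Burchard, and Liebeherr~\cite{FBL} analyzed this effect and arrived at two main findings for identical workers with independent exponential delays. First, the long-run idle probability of a worker is $(N-1)/(2N-1)$, which tends to $50\%$. Second, the completion time of a worker, centered at its steady-state estimate and divided by $N^{1/3}$, converges in distribution. The first finding has an elementary proof. The second is much deeper. It is obtained in~\cite{FBL} by coupling a Petri net to TASEP on a ring, quoting a theorem that compares the ring with the line, quoting the limit theorem for TASEP on the line, and converting heights into times.

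In this paper we prove both findings, for exponential and for shifted-exponential delays. Our contribution is a simple and complete proof of the second. It works with the finishing times throughout and has three parts.
\begin{enumerate}
\item On an infinite line of workers, the joint distribution function of the finishing times of one worker is a determinant. We check this by induction, using only the fact that averaging over an exponential delay inverts the operator $1+d/dx$.
\item A geometric sum turns the determinant into a series of integrals over a circle. On this circle, the inequality $1+x\le e^x$ supplies the bound needed to pass to the limit.
\item With $2(N-1)$ steps, a chain of dependent steps can detect the ring only if it strays far from its typical direction. Such chains take at most about $3.75N$ mean delays, whereas the completion time is about $4N$. A crude estimate therefore removes the ring.
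\end{enumerate}

The paper is organized as follows. Sec.~\ref{sec:related} discusses earlier proofs and the origin of our ingredients. Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:idle} derives the idle probability, and Sec.~\ref{sec:fluct} proves the limit law. Sec.~\ref{sec:conclusion} concludes.

\section{Background and Related Work}
\label{sec:related}

\subsection{Queues and Last-Passage Times}

With exponential delays, a ring that runs forever is a closed cyclic queueing network, whose stationary distribution is classical~\cite{GN}. Our argument in Sec.~\ref{sec:idle} is the standard one for such networks and is close to that of~\cite{FBL}. It is also well known that departure times from queues in series are maxima of sums along lattice paths, so-called {\it last-passage times}~\cite{GW}. For Ring AllReduce, the paths run from a point to a line.

\subsection{Limit Laws on the Line and on the Ring}

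The GOE Tracy--Widom limit for point-to-line problems goes back to Baik and Rains~\cite{BR}, who used the Robinson--Schensted--Knuth correspondence. For TASEP it was derived in~\cite{Sas,BFPS} from Sch\"utz's transition probabilities~\cite{Sch} by solving a biorthogonalization problem. Bisi and Zygouras~\cite{BZ} proved it for exponential last-passage times, starting from an integral of symplectic Schur functions. Their kernel has four terms, three of which are shown to be negligible. The remaining term has the same integrand as our Lemma~\ref{lem:contour}. Related exact formulas are given by Rahman~\cite{Rah}.

The work closest to Lemma~\ref{lem:det} is that of FitzGerald and Warren~\cite{FW}. They obtain the joint density of point-to-line passage times as a determinant, and the one-point distribution as a Wronskian, using determinantal transition densities and a generalized Andr\'eief identity. Lemma~\ref{lem:det} is an integrated form of their result; what we add is a direct verification. The device of enforcing boundary conditions through coinciding rows is due to Sch\"utz~\cite{Sch} and Warren~\cite{War}, and a direct verification of other TASEP formulas appears in~\cite{NQR}.

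Baik and Liu~\cite{BL} transferred the limit from the line to the ring by confining optimal paths to a band, and we follow this plan. They treat multi-point distributions and times up to $N^{3/2-\epsilon}$, for which they need tail estimates for point-to-point passage times on the Tracy--Widom scale. At the horizon of Ring AllReduce, we can replace these estimates by the upper bound in Rost's law of large numbers~\cite{Rost}. We prove that bound with the stationary boundary conditions of~\cite{BCS}. The recent results in~\cite{ACS,MR} concern the longer time scale $N^{3/2}$ and are not needed here.

\section{Modeling Ring AllReduce Using Paths}
\label{sec:model}

We consider the homogeneous model of~\cite{FBL} with $N\ge2$ workers, indexed modulo $N$. We choose the time unit so that the mean delay is $1/\mu=1$. The $r$-th step of Worker$_i$ has duration
\[
S_{i,r}=(1-c)X_{i,r}+c\,,\qquad 0\le c<1\,,
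\]
where the $X_{i,r}$ are independent exponential variables with rate one. The case $c=0$ gives exponential delays.

Each worker starts with one token. It can perform a step whenever it holds a token, and passes that token to its successor when the step ends. A worker with remaining work but no token is {\it idle}. Step $r\ge2$ of Worker$_i$ thus begins as soon as both Worker$_i$ and Worker$_{i-1}$ have finished step $r-1$. The time $\tau_{i,r}$ when it ends satisfies
\begin{equation}
\label{eq:rec}
\tau_{i,r}=\max\{\tau_{i,r-1},\tau_{i-1,r-1}\}+S_{i,r}\,,\qquad \tau_{i,0}=0\,.
\end{equation}
Stopping all workers after $2(N-1)$ steps does not affect these steps, so we let the recursion run forever. The two performance metrics are the {\it idle probability} $\Pidle$, which is the long-run fraction of time that a worker is idle, and the {\it completion time} $T_{{\rm RAR},i}=\tau_{i,2(N-1)}$ of Worker$_i$.

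To unroll Eq.~\eqref{eq:rec}, fix $i$ and $r$, and give each lattice site $(a,b)$ in the triangle $a,b\ge0$, $a+b\le r-1$ the weight $S_{i-a,\,r-a-b}$. A {\it path} increases one coordinate by one in each move, and its weight is the sum of the weights of its sites. By induction on $r$,
\begin{equation}
\label{eq:path}
\tau_{i,r}=\text{maximal weight of a path from $(0,0)$ to the line $a+b=r-1$}.
\end{equation}
All these paths have $r$ sites. Writing $\tau^0_{i,r}$ for the finishing times with $c=0$, we get
\begin{equation}
\label{eq:shift}
\tau_{i,r}=(1-c)\,\tau^0_{i,r}+cr\,,
\end{equation}
an identity that also appears in~\cite{FBL}. It reduces both results to the case $c=0$.

\section{Analysis of the Idle Probability}
\label{sec:idle}

The first result provides the centering for the second.

\begin{proposition}[Idle Probability]
\label{prop:idle}
In the model of Sec.~\ref{sec:model}, the long-run fraction of time that a worker is idle equals, almost surely,
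\[
\Pidle=\frac{(1-c)p}{1-cp}\,,\qquad\text{where } p=\frac{N-1}{2N-1}\,.
\]
For $c=0$, this is also the stationary probability that the worker is idle. As $N\to\infty$, $\Pidle\to(1-c)/(2-c)$.
\end{proposition}

\begin{proof}
For $c=0$, the token counts form an irreducible Markov chain whose transitions all have rate one. Each worker that holds a token accounts for one transition out of the current state (pass a token on) and one transition into it (receive a token). Hence the uniform distribution is stationary. List the token counts as a word of $N$ stars separated by $N-1$ bars. The first worker is idle exactly when the word begins with a bar, which has probability $p$. By the ergodic theorem, $p$ is also its long-run idle fraction.

For any $c$, the busy time of Worker$_i$ up to $\tau_{i,r}$ is $S_{i,1}+\dots+S_{i,r}\sim r$. The idle fraction therefore converges to $P<1$ if and only if $\tau_{i,r}/r\to1/(1-P)$. By Eq.~\eqref{eq:shift}, it converges to the solution of
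\begin{equation}
\label{eq:speed}
\frac1{1-\Pidle}=\frac{1-c}{1-p}+c\,,
\end{equation}
which is the stated value.
\end{proof}

\section{Analysis of Completion Times}
\label{sec:fluct}

The steady-state estimate of the completion time is $T^\ast_{\rm RAR}=2(N-1)/(1-\Pidle)$. The deviations from this estimate are described by the GOE Tracy--Widom distribution function $F_{\rm GOE}$~\cite{TW}. By~\cite[Proposition~1]{FS}, this function is the Fredholm determinant
\begin{equation}
\label{eq:goe}
F_{\rm GOE}(s)=\sum_{m\ge0}\frac{(-1)^m}{m!}\int_{(0,\infty)^m}\det\bigl[\Ai(s+u_a+u_b)\bigr]_{a,b=1}^m\,du\,,
\end{equation}
where $\Ai(x)=\frac1{2\pi\ii}\int_{1+\ii\mathbb R}e^{w^3/3-xw}\,dw$ is the Airy function. We use this citation only to recognize the series as a distribution function and to name it.

\begin{theorem}[Completion Time of a Worker]
\label{thm:main}
In the model of Sec.~\ref{sec:model}, with $c\in[0,1)$ fixed, the completion time of any given worker satisfies
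\[
\frac{T_{{\rm RAR},i}-T^\ast_{\rm RAR}}{N^{1/3}}\ \longrightarrow\ (1-c)\,2^{2/3}\chi
\qquad\text{in distribution as } N\to\infty\,,
\]
where $\chi$ has distribution function $F_{\rm GOE}$.
\end{theorem}

For $c=0$ this is the limit law of~\cite{FBL}.\footnote{There the limit is written as $2^{4/3}\zeta$, where $\zeta=\chi/2$ is the limiting height fluctuation of flat TASEP. That constant belongs to the normalization $(2N)^{1/3}$. With the normalization $N^{1/3}$ it becomes $2^{5/3}$.}

In Subsecs.~\ref{sub:det} and~\ref{sub:limit} we study an infinite line of workers. Its finishing times $\sigma_{i,r}$ are defined by Eq.~\eqref{eq:rec} with $c=0$, where now $i$ ranges over $\mathbb Z$ and all $X_{i,r}$ are independent. We return to the ring in Subsec.~\ref{sub:ring}.

\subsection{Exact Distribution on the Line}
\label{sub:det}

For $k\ge1$, let $p_k(x)=x^{k-1}/(k-1)!$ and $f_k(x)=p_k(x)-e^{-x}p_k(-x)$. Define
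\[
D_n(x_1,\dots,x_n)=\det\bigl[f_k^{(j-1)}(x_j)\bigr]_{j,k=1}^n\,,\qquad D_0=1\,.
\]
The next lemma states that $D_n$ is the joint distribution function of the first $n$ finishing times of a worker.

\begin{lemma}
\label{lem:det}
For $0\le x_1\le\dots\le x_n$,
\[
\Pr\bigl(\sigma_{i,1}\le x_1,\dots,\sigma_{i,n}\le x_n\bigr)=D_n(x_1,\dots,x_n)\,.
\]
\end{lemma}

\begin{proof}
Denote the left-hand side, which does not depend on $i$, by $P_n(x)$, and let $P_0=1$. We show that $P_n$ and $D_n$ obey the same recursion. We write $\wedge$ for the minimum and $\partial_j$ for the derivative in the $j$-th argument.

\begin{enumerate}
\item {\em The recursion.} Set $y_{n+1}=\infty$ and $y_j=(x_j\wedge y_{j+1})-X_{i,j}$ for $j=n,\dots,1$. By Eq.~\eqref{eq:rec}, $\sigma_{i,j}\le x_j\wedge y_{j+1}$ holds exactly when $\sigma_{i,j-1}\le y_j$ and $\sigma_{i-1,j-1}\le y_j$. Applying this for $j=n,\dots,1$ shows that the event in the lemma is $\{\sigma_{i-1,j-1}\le y_j \text{ for } j=1,\dots,n\}$. The $y_j$ increase with $j$ and are independent of the finishing times of Worker$_{i-1}$. Hence
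\begin{equation}
\label{eq:Prec}
P_n(x)=\mathbb E\bigl[P_{n-1}(y_2,\dots,y_n)\,\mathbf 1_{y_1\ge0}\bigr]\,.
\end{equation}

\item {\em Properties of the determinant.} Let $H_j=\prod_{l>j}(1+\partial_l)D_n$ for $0\le j\le n$, so that $H_n=D_n$. The first $j$ rows of $H_j$ are those of $D_n$. We claim:
\begin{itemize}
\item[(a)] for $j\ge1$, $H_j$ vanishes when its first argument is zero;
\item[(b)] for $l<j$, $\partial_lH_j$ vanishes when arguments $l$ and $l+1$ are equal;
\item[(c)] $H_0(x_1,\dots,x_n)=D_{n-1}(x_2,\dots,x_n)$.
\end{itemize}
In (a) the first row is zero, since $f_k(0)=0$. In (b), rows $l$ and $l+1$ coincide. For (c), note that $H_0$ is $D_n$ with each $f_k$ replaced by $f_k+f_k'$. Differentiation gives
\[
f_1+f_1'=1\,,\qquad (f_k+f_k')'=f_{k-1}+f_{k-2}\quad(k\ge2)\,,
\]
with $f_0=0$. So the first column of $H_0$ is $(1,0,\dots,0)^T$, and column operations reduce the complementary minor to $D_{n-1}(x_2,\dots,x_n)$.

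\item {\em Averaging over one delay at a time.} Put
\[
M_j=H_j(x_1\wedge y_{j+1},\dots,x_j\wedge y_{j+1},\,y_{j+1},\dots,y_n)\,\mathbf 1_{y_{j+1}\ge0}\,.
\]
We show that $\mathbb E[M_{j-1}\mid X_{i,j+1},\dots,X_{i,n}]=M_j$ for $1\le j\le n$. Both sides vanish if $y_{j+1}<0$. Otherwise let $u=x_j\wedge y_{j+1}\ge0$, and consider the continuous, piecewise smooth function
\[
\Phi(y)=H_j(x_1\wedge y,\dots,x_{j-1}\wedge y,\,y,\,y_{j+1},\dots,y_n)\,,\qquad 0\le y\le u\,.
\]
We have $\Phi(u)=M_j$, and $\Phi(0)=0$ by (a). An argument $l<j$ varies with $y$ only when $y<x_l$. In that case arguments $l$ and $l+1$ both equal $y$, so by (b) it contributes nothing to $\Phi'$. Thus $\Phi'$ is $\partial_jH_j$, and $M_{j-1}=(\Phi+\Phi')(y_j)\mathbf 1_{y_j\ge0}$ almost surely. Since $y_j=u-X_{i,j}$, the conditional expectation is
\[
\int_0^u e^{y-u}\bigl(\Phi(y)+\Phi'(y)\bigr)\,dy=\Phi(u)=M_j\,.
\]
\end{enumerate}
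It follows that $D_n(x)=M_n=\mathbb E[M_0]$. By (c), this is Eq.~\eqref{eq:Prec} with $D$ in place of $P$, and the lemma follows by induction on $n$.
\end{proof}

Since $\sigma_{i,r}$ increases with $r$, we obtain $\Pr(\sigma_{i,n}\le t)=D_n(t,\dots,t)$. For example, $n=2$ gives $1-2te^{-t}-e^{-2t}$. We now bring this expression into the shape of Eq.~\eqref{eq:goe}.

\begin{lemma}
\label{lem:contour}
Let $\Gamma$ be a clockwise circle with center $1$ and radius less than $1$. For $t\ge0$,
\begin{equation}
\label{eq:contour}
\Pr(\sigma_{i,n}\le t)=\sum_{m\ge0}\frac{(-1)^m}{m!}\int_{\Gamma^m}\det\Bigl[\frac1{z_a+z_b}\Bigr]_{a,b=1}^m\ \prod_{a=1}^m g(z_a)\frac{dz_a}{2\pi\ii}\,,
\end{equation}
where $g(z)=e^{-tz}\bigl(\frac{1+z}{1-z}\bigr)^n$.
\end{lemma}

\begin{proof}
Replacing the polynomials $p_1,\dots,p_n$ by $(x-t)^k/k!$, $0\le k<n$, is a triangular change of basis with unit diagonal. Therefore $D_n(t,\dots,t)=\det[\delta_{jk}-K_{jk}]_{j,k=0}^{n-1}$, where
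\[
K_{jk}=\frac{d^j}{dx^j}\,\frac{e^{-x}(-x-t)^k}{k!}\bigg|_{x=t}
=(-2)^{k-j}\int_\Gamma\frac{(1+z)^j}{(1-z)^{k+1}}\,e^{-tz}\frac{dz}{2\pi\ii}\,.
\]
For the second equality, write $(-x-t)^k/k!$ as the residue of $e^{-v(x+t)}v^{-k-1}$ at $v=0$, differentiate, and substitute $z=1+2v$. The factor $(-2)^{k-j}$ is a conjugation and can be dropped.

For a finite complex measure $\nu$, expansion in principal minors and the Cauchy--Binet formula give the standard identity
\[
\det\Bigl[\delta_{jk}-\int A_jB_k\,d\nu\Bigr]
=\sum_{m\ge0}\frac{(-1)^m}{m!}\int\det\Bigl[\sum_kB_k(z_a)A_k(z_b)\Bigr]_{a,b=1}^m\ \prod_{a=1}^m d\nu(z_a)\,.
\]
We apply it with $d\nu=e^{-tz}dz/(2\pi\ii)$ on $\Gamma$. The inner sum is geometric:
\[
\sum_{k=0}^{n-1}\frac{(1+z_b)^k}{(1-z_a)^{k+1}}
=\frac{(1+z_b)^n}{(1-z_a)^n\,(z_a+z_b)}-\frac1{z_a+z_b}\,.
\]
Split every row of the determinant into these two parts. If row $a$ takes the second part, the integrand is analytic in $z_a$ inside $\Gamma$, and its integral is zero. So only the first parts remain. Extracting the row and column factors yields Eq.~\eqref{eq:contour}.
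\end{proof}

\subsection{Limit on the Line}
\label{sub:limit}

The series in Eq.~\eqref{eq:contour} converges term by term to the series in Eq.~\eqref{eq:goe}.

\begin{lemma}
\label{lem:limit}
For every $s\in\mathbb R$, $\ \Pr\bigl(\sigma_{i,n}\le2n+s(2n)^{1/3}\bigr)\to F_{\rm GOE}(s)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $\epsilon=(2n)^{-1/3}$ and $t=2n+s/\epsilon$. Choose the radius $R=1-\epsilon$ for $\Gamma$, and parametrize it by
\[
z=\epsilon w=1-Re^{-\ii\epsilon v}\,,\qquad |v|\le\pi/\epsilon\,.
\]
For fixed $v$, we have $w\to1+\ii v$ and $dw/dv\to\ii$. Since $\log\frac{1+z}{1-z}=2z+\frac23z^3+O(z^5)$, also $g(z)=\exp\bigl(w^3/3-sw+O(\epsilon^2)\bigr)$.

To dominate $g$, let $\delta=R(1-\cos\epsilon v)$. On $\Gamma$,
\[
\operatorname{Re}z=\epsilon+\delta\,,\qquad|1-z|=R\,,\qquad|1+z|^2=(1+\epsilon)^2+4\delta\,.
\]
With $1+x\le e^x$, this gives
\[
\frac{|g(z)|}{g(\epsilon)}=e^{-t\delta}\Bigl(1+\frac{4\delta}{(1+\epsilon)^2}\Bigr)^{n/2}
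\le\exp\Bigl(-\delta\Bigl[t-\frac{2n}{(1+\epsilon)^2}\Bigr]\Bigr)\,.
\]
The term in square brackets is asymptotic to $2\epsilon^{-2}$, we have $\delta\ge2R\epsilon^2v^2/\pi^2$, and $g(\epsilon)\to e^{1/3-s}$. As $4/\pi^2>1/3$, we get $|g(z)|\le Ce^{-v^2/3}$ on all of $\Gamma$ for large $n$, with $C$ depending only on $s$.

When Eq.~\eqref{eq:contour} is written in the variables $w_a$, the powers of $\epsilon$ cancel. Since $\operatorname{Re}w_a\ge1$, Hadamard's inequality bounds $|\det[1/(w_a+w_b)]|$ by $m^{m/2}$. Also $|dw/dv|\le1$. By dominated convergence, for the integrals and the sum together, the limit is
\[
\sum_{m\ge0}\frac{(-1)^m}{m!}\int_{(1+\ii\mathbb R)^m}\det\Bigl[\frac1{w_a+w_b}\Bigr]_{a,b=1}^m\ \prod_{a=1}^me^{w_a^3/3-sw_a}\frac{dw_a}{2\pi\ii}\,.
\]
In row $a$, insert $1/(w_a+w_b)=\int_0^\infty e^{-u_a(w_a+w_b)}du_a$. Expanding the determinant and integrating over the $w_a$ gives Eq.~\eqref{eq:goe}.
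\end{proof}

\subsection{From the Line to the Ring}
\label{sub:ring}

We first bound the weight of paths between two given sites. The argument is a form of Burke's theorem, taken from~\cite{BCS}.

\begin{lemma}
\label{lem:burke}
Give the sites of $\{1,\dots,a\}\times\{1,\dots,b\}$ independent exponential weights with rate one, and let $G$ be the maximal weight of a path from $(1,1)$ to $(a,b)$. For each $0<\rho<1$ there is a coupling with $G\le U+V$, where $U$ is a sum of $a$ independent exponentials with rate $\rho$, and $V$ is a sum of $b$ independent exponentials with rate $1-\rho$.
\end{lemma}

\begin{proof}
Let $L(0,0)=0$. Let $L$ have exponential increments with rate $\rho$ along the horizontal axis and with rate $1-\rho$ along the vertical axis, independent of each other and of the weights. Fill in the rectangle, one site at a time, by
\[
L(j,k)=\max\{L(j-1,k),L(j,k-1)\}+X\,,
\]
where $X$ is the weight of $(j,k)$. Then $G\le L(a,b)$.

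Each update replaces the increments $(I,J)$ on the bottom and left edges of a unit square by the increments
\[
\bigl((I-J)^++X,\ (J-I)^++X\bigr)
\]
on its top and right edges. The old pair $(I,J)$ is given by the same expression with $I\wedge J$ in place of $X$. If $I$ and $J$ are independent exponentials with rates $\rho$ and $1-\rho$, then by memorylessness $I\wedge J$ has rate one and is independent of $I-J$. So the new pair has the same law as the old one. By induction, the increments along the frontier of the filled region stay independent, with rate $\rho$ on horizontal edges and $1-\rho$ on vertical edges. Take $U=L(a,0)$ and $V=L(a,b)-L(a,0)$.
\end{proof}

This bound is enough to show that one Ring AllReduce operation is too short for a worker to notice the ring.

\begin{lemma}
\label{lem:ring}
Let $n=2(N-1)$. Then
\[
\sup_{t\ge3.8N}\bigl|\Pr(\tau^0_{i,n}\le t)-\Pr(\sigma_{i,n}\le t)\bigr|\longrightarrow0\qquad\text{as } N\to\infty\,.
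\]
\end{lemma}

\begin{proof}
Both variables are given by Eq.~\eqref{eq:path} on the triangle $a+b\le2N-3$. On the line, all weights are independent. On the ring, two sites share their weight exactly when they differ by a multiple of $(N,-N)$. No two distinct sites of this kind lie together in the band $|a-b|<N$. Neither do they lie in a rectangle contained in the triangle, since its upper right corner would have $a+b\ge2N$. So in both models, the weights are independent within the band and within each such rectangle.

In particular, the maximum over paths that stay in the band has the same law in both models. It remains to show, in each model, that with probability tending to one all other paths have weight at most $3.8N$.

A path that leaves the band visits a site $(N+k,k)$ or $(k,N+k)$ with $0\le k\le(N-3)/2$. By symmetry, consider the first case, and fix $k$ and the endpoint of the path. Its weight is at most $G_1+G_2$, where $G_1$ is the maximal weight from the origin to $(N+k,k)$, and $G_2$ is the maximal weight from there to the endpoint. The rectangle for $G_1$ has $N+k+1$ columns and $k+1$ rows. The numbers of columns and rows for $G_2$ add up to $N-2k-1$. Apply Lemma~\ref{lem:burke} with $\rho=\frac23$ to $G_1$ and with $\rho=\frac12$ to $G_2$. This bounds $G_1+G_2$ by a sum of four variables with total mean
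\[
\tfrac32(N+k+1)+3(k+1)+2(N-2k-1)=\tfrac72N+\tfrac12k+\tfrac52\le3.75N+2\,.
\]
Each of the four is a sum of at most $2N$ independent exponentials with rate at least $\frac13$. By Chernoff's bound, it exceeds its mean by $N/100$ with probability at most $e^{-\gamma N}$, for an absolute constant $\gamma>0$. There are $O(N^2)$ choices of the site and the endpoint. So with probability $1-O(N^2e^{-\gamma N})$, every path that leaves the band has weight at most $3.79N+2$, which is at most $3.8N$ for $N\ge200$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n=2(N-1)$. For fixed $s$ and large $N$, we have $2n+s(2n)^{1/3}\ge3.8N$. By Lemmas~\ref{lem:limit} and~\ref{lem:ring}, $(\tau^0_{i,n}-2n)/(2n)^{1/3}$ converges in distribution to $\chi$. By Eqs.~\eqref{eq:shift} and~\eqref{eq:speed}, and since $1/(1-p)=2-1/N$,
\[
T_{{\rm RAR},i}-T^\ast_{\rm RAR}=(1-c)\Bigl(\tau^0_{i,n}-2n+\frac nN\Bigr)\,.
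\]
The claim follows because $n/N<2$ and $(2n/N)^{1/3}\to2^{2/3}$.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

For identical workers with independent exponential or shifted-exponential delays, we derived the idle probability of Ring AllReduce and the limit law for the completion time of a worker from a single recursion. The limit law required no results on TASEP, no combinatorial correspondence, and no fine estimates of path fluctuations. We did not treat stragglers, or the logarithmic corrections for the first and last worker to finish, which are heuristic in~\cite{FBL}. Our comparison of the ring with the line is tailored to the $2(N-1)$ steps of one operation. For much longer runs, the finer estimates of~\cite{BL} are the appropriate tool.

\end{document}
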